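\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\allowdisplaybreaks

\begin{document}

\title{\bfseries Lower Bounds for Federated Multiobjective Optimization with Task-Specific Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated multiobjective optimization (FMOO) is commonly applied to models with a shared encoder and one decoder per task. Zhao, You, Dao and Peng recently used variance reduction to improve the rate of its Pareto stationarity measure from $\mathcal{O}(T^{-1/2})$ to $\mathcal{O}(T^{-2/3})$. This measure, however, can vanish while all decoders but one are untrained. In this paper, we determine how far the guarantee can be strengthened to the condition of Sener and Koltun, which also requires every decoder to be stationary. For $S$ objectives that are $L$-smooth with initial gap $\Delta$, we show that the optimal number of rounds to reach squared residual $\epsilon$ is, up to logarithms, $\min\{S,\sqrt{L\Delta/\epsilon}\}$ times that for one objective. The lower bound holds for all randomized algorithms, even when every sample function is smooth, and a two-timescale multi-gradient method matches it. Thus a $T^{-2/3}$ rate must carry a factor $S^{2/3}$, and with many objectives the optimal rate is again $T^{-1/2}$. If the task weights are fixed in advance, no rate better than $T^{-2/5}$ holds uniformly in $S$.
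\end{abstract}

\noindent{\bf Mathematics Subject Classification (MSC 2020):}
90C29, 90C15, 90C26, 90C60.

\section{Introduction}

Multiobjective optimization (MOO) is a standard framework for training one model on several tasks. For nonconvex losses, gradient methods look for a \emph{Pareto stationary} point, at which some convex combination of the task gradients vanishes \cite{Fliege2000}. In multi-task networks the parameters split into a shared encoder and task-specific decoders. For such models, Sener and Koltun \cite{Sener2018} define stationarity by two requirements: a convex combination of the encoder gradients vanishes, and so does the gradient of \emph{every} decoder. Hu and Yu \cite{Hu2025} explain why ordinary Pareto stationarity is too weak when the objectives depend on different variables. They introduce a refined notion for general dependency patterns, together with a blockwise multi-gradient method.

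In federated learning, $M$ clients take $K$ stochastic steps each between communication rounds. Consider one $L$-smooth objective with initial gap $\Delta$ and gradient variance $\sigma^2\le L\Delta$. The benchmark for variance-reduced methods \cite{Khanduri2021,Patel2022,Cheng2024} is to reach squared gradient norm $\epsilon$ in a number of rounds of order
\begin{equation}\label{eq:T0}
T_0:=\frac{L\Delta}{\epsilon}+\frac{L\Delta\sigma}{KM\epsilon^{3/2}}.
\end{equation}
The corresponding lower bounds come from the chain functions of Carmon et al.\ \cite{Carmon2020} and their stochastic versions by Arjevani et al.\ \cite{Arjevani2023}. Patel et al.\ \cite{Patel2022} transfer them to distributed zero-respecting algorithms. Peng et al.\ \cite{Peng2026} recently obtained tight finite-sum lower bounds in which every component is smooth.

For federated multiobjective optimization (FMOO), the methods FSMGDA \cite{Yang2023} and FedCMOO \cite{Askin2025} reduce the ordinary Pareto stationarity measure at the rate $\mathcal{O}(T^{-1/2})$. Zhao et al.\ \cite{Zhao2026} obtain $\mathcal{O}(T^{-2/3})$ with FSMGDA-M-VR, their proof giving a factor $1+S$ for $S$ objectives. The same exponent is now available for centralized problems under generalized smoothness \cite{ClipVR2026}. All experiments in \cite{Zhao2026} use a shared encoder with task-specific decoders, but the measure in these theorems becomes small as soon as one task is trained. Other related results also leave the cost of training all decoders open. Sampaio \cite{Sampaio2025} lifts scalar lower bounds to the ordinary measure. Pillutla et al.\ \cite{Pillutla2022} prove upper bounds for a fixed average of losses with private blocks, measuring the mean squared private gradient. Hanzely et al.\ \cite{Hanzely2021} give lower bounds for such averages in the strongly convex case.

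Motivated by \cite{Zhao2026}, we ask whether the $T^{-2/3}$ guarantee can be extended to the full condition of \cite{Sener2018}. We prove that, up to logarithms, the optimal number of rounds is
\[
\min\big\{S,\sqrt{L\Delta/\epsilon}\big\}\cdot T_0 .
\]
The extra factor is not the cost of evaluating $S$ gradients: in our model every local step returns all of them, and messages have unlimited size. Nor does it come from a side condition, since the output may use any weights and may worsen any objective. For many objectives it cancels exactly the improvement from $T^{-1/2}$ to $T^{-2/3}$. We also show that fixing the weights in advance raises the factor to at least $\min\{S,L\Delta/\epsilon\}$, so computing Pareto weights during training gives a polynomial saving. To our knowledge, the only lower bounds previously available for this problem are those inherited from a single objective.

The main difficulty is to force decoders that share no variables to be trained one after another. They can interact only through the encoder, and whenever an encoder step raises one loss and lowers another, a Pareto stationary point may appear. Our construction excludes all such points by a covering argument (Lemma~\ref{lem:cover}), which is the new ingredient. The remaining tools are adapted from earlier work. We use the chain and radial truncation of \cite{Carmon2020}, noise confined to the next chain coordinate as in \cite{Arjevani2023}, and the division of a chain between clients from \cite{Arjevani2015}. To keep each sample function smooth, we use a Gaussian version of the dense hiding idea of \cite{Peng2026}.

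\section{Preliminaries}

We write the model as $x=(u,v_1,\dots,v_S)$, where $u$ is the encoder and $v_s$ is the decoder of task $s\in[S]:=\{1,\dots,S\}$. The problem is
\begin{equation}\label{eq:problem}
\min_x\ \big(f_1(x),\dots,f_S(x)\big),\qquad
f_s=\frac1M\sum_{i=1}^Mf_{s,i},\qquad
f_{s,i}(x)=\E_{\xi\sim\mathcal{D}_i}[F_s(x;\xi)],
\end{equation}
where $F_s(x;\xi)$ depends on $x$ only through $(u,v_s)$. Let $\cC$ be the probability simplex in $\R^S$. The measure bounded in \cite{Zhao2026} is $\cG(x):=\min_{\lambda\in\cC}\|\sum_s\lambda_s\nabla f_s(x)\|^2$.

\begin{definition}[Refined stationarity measure]
For $\lambda\in\cC$, let
\[
\cR_\lambda(x):=\Big\|\sum_{s=1}^S\lambda_s\nabla_uf_s(x)\Big\|^2+\max_{s\in[S]}\|\nabla_{v_s}f_s(x)\|^2,
\qquad
\cR(x):=\min_{\lambda\in\cC}\cR_\lambda(x).
\]
\end{definition}

The equation $\cR(x)=0$ is the condition of \cite[Section 3.1]{Sener2018}, and it holds at every Pareto optimal point. We have $\cG\le\cR$, with equality if $S=1$ or if there are no decoders. No reverse inequality holds. For $f_1=u^2/2$ and $f_2=(v_2-1)^2/2$, we have $\cG(0)=0$ and $\cR(0)=1$. With exact gradients, FSMGDA-M-VR never leaves the origin in this example, although $f_2$ can be minimized at no cost to $f_1$.

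We work under the smoothness, variance and gap conditions of \cite{Zhao2026}. Their further condition on the gradients along the iterates is discussed in Remark~\ref{rem:scope}.

\begin{assumption}\label{ass}
For all $s\in[S]$ and $i\in[M]$:
\begin{enumerate}
\item[\rm(A1)] $F_s(\cdot;\xi)$ has an $L$-Lipschitz gradient for every realization $\xi$;
\item[\rm(A2)] for every $x$ and for $\xi\sim\mathcal{D}_i$, the vector $\nabla F_s(x;\xi)$ has mean $\nabla f_{s,i}(x)$ and satisfies $\E\|\nabla F_s(x;\xi)-\nabla f_{s,i}(x)\|^2\le\sigma^2$;
\item[\rm(A3)] $f_s(x^0)-\inf f_s\le\Delta$, where $x^0=0$.
\end{enumerate}
\end{assumption}

\begin{definition}[Federated algorithm]
A \emph{federated algorithm} runs for at most $T$ rounds, in each of which every client takes $K$ local steps. In a local step, client $i$ chooses at most $p$ points, a fresh sample $\xi\sim\mathcal{D}_i$ is drawn, and the client observes the values and gradients of $F_1(\cdot;\xi),\dots,F_S(\cdot;\xi)$ at these points. The points are measurable functions of a common random seed, of all observations from earlier rounds, and of the client's own observations in the current round. The output $\hat x$ is a measurable function of the seed and all observations. The algorithm knows the problem parameters and is defined in every dimension. The number $p$ is arbitrary but independent of the dimension.
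\end{definition}

FSMGDA-M-VR is of this form with $p=S+1$, if its initial batch is counted as additional rounds. Throughout, $N:=L\Delta/\epsilon$, and $\lesssim$ and $\asymp$ hide only absolute constants.

\section{TS-FMGDA algorithm}

We first describe the method that will match our lower bound, a two-timescale federated multi-gradient descent algorithm (TS-FMGDA). Call a task \emph{settled} if its estimated decoder gradient is small. The encoder follows a common descent direction of the settled tasks only. While some task is unsettled, the encoder moves so slowly that the decoder step of this task outweighs any damage. Set
\[
\eta=\frac{\sqrt\epsilon}{4L},\qquad \gamma=\frac{\eta}{16\sqrt N},\qquad k_*=\big\lceil300N\min\{S,\sqrt N\}\big\rceil .
\]

\begin{algorithm}[!ht]
\caption{TS-FMGDA}\label{alg}
\KwIn{Initial model $x^0$, accuracy $\epsilon$, step lengths $\eta$ and $\gamma$, iteration limit $k_*$}
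\For{$k=0,1,\dots,k_*-1$}{
Compute estimates $\hat g_s^k$ of $\nabla f_s(x^k)$ for $s\in[S]$\;
Set $g_s^k=g_s^{k-1}$ if $k\ge1$ and $(u^k,v_s^k)=(u^{k-1},v_s^{k-1})$, and $g_s^k=\hat g_s^k$ otherwise\;
Split $g_s^k=(g_{s,u}^k,g_{s,v}^k)$ and let $A^k=\{s:\|g_{s,v}^k\|\le\sqrt\epsilon/2\}$\;
Let $g^k$ be the shortest vector in $\operatorname{conv}\{g_{s,u}^k:s\in A^k\}$, with $g^k=0$ if $A^k=\emptyset$\;
\lIf{$A^k=[S]$ and $\|g^k\|\le\sqrt\epsilon/2$}{\Return $\hat x=x^k$}
Set $v_s^{k+1}=v_s^k-\eta g_{s,v}^k/\|g_{s,v}^k\|$ for $s\notin A^k$, and $v_s^{k+1}=v_s^k$ for $s\in A^k$\;
Set $\gamma_k=\eta$ if $A^k=[S]$, and $\gamma_k=\gamma$ otherwise\;
Set $u^{k+1}=u^k-\gamma_kg^k/\|g^k\|$ if $\|g^k\|>\sqrt\epsilon/2$, and $u^{k+1}=u^k$ otherwise\;
}
\Return $\hat x=x^{k_*}$\;
\end{algorithm}

If $\sigma=0$, one round gives $\hat g_s^k=\nabla f_s(x^k)$. Otherwise we use the recursive estimator of \cite{Nguyen2017,Fang2018}, restarted by the robust selection rule of Nemirovski and Yudin (see \cite{Hsu2016}). Let
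\[
P=\Big\lceil\frac{\sigma}{\sqrt\epsilon}\Big\rceil,\qquad
\Gamma=\big\lceil8\log(30Sk_*^3)\big\rceil,\qquad
B_0=\Big\lceil\frac{96^2\sigma^2}{KM\epsilon}\Big\rceil,\qquad
B_1=\Big\lceil\frac{512P\Gamma}{KM}\Big\rceil .
\]
If $P$ divides $k$, form $\Gamma$ independent averages of $\nabla F_s(x^k;\xi)$, each over all samples of $B_0$ rounds. Among these averages, $\hat g_s^k$ is the center of a smallest ball that contains more than half of them. For the other $k$, add to $\hat g_s^{k-1}$ the average of $\nabla F_s(x^k;\xi)-\nabla F_s(x^{k-1};\xi)$ over all samples of $B_1$ rounds.

\begin{remark}
Combining decoder steps with a multi-gradient step on the encoder goes back to \cite{Sener2018}. The restriction to settled tasks and the ratio $\eta/\gamma\asymp\sqrt N$ are what make the iteration count independent of $S$ for large $S$.
\end{remark}

\section{Convergence analysis}

In this section we assume $N\ge1$. In the lemmas and proofs we replace $F_s(x;\xi)$ by $(L/\epsilon)F_s(\sqrt\epsilon x/L;\xi)$. Then $L=\epsilon=1$, $\Delta=N$, $\eta=1/4$ and $\gamma=1/(64\sqrt N)$. Let $\mathcal{E}$ be the event that $\|\hat g_s^k-\nabla f_s(x^k)\|\le1/8$ for every $s$ and every executed iteration $k$.

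\begin{lemma}\label{lem:descent}
Suppose that Assumption~\ref{ass} holds. On $\mathcal{E}$, no iteration increases any objective, and Algorithm~\ref{alg} stops inside the loop with $\cR(\hat x)\le25/32$.
\end{lemma}

\begin{proof}
An estimate is reused only when its argument has not changed, so every $g_s^k$ also has error at most $1/8$. For $s\in A^k$, the minimality of $g^k$ gives $\langle g_{s,u}^k,g^k\rangle\ge\|g^k\|^2$. Hence, if the encoder moves, each settled objective decreases by at least $3\gamma_k/8-\gamma_k^2/2\ge\gamma_k/4$. If it does not move, the settled objectives are unchanged. Suppose inductively that $f_s(x^k)\le f_s(x^0)$ for all $s$, so that $\|\nabla f_s(x^k)\|^2\le2N$. For $s\notin A^k$,
\[
f_s(x^{k+1})-f_s(x^k)\le-\frac{3\eta}{8}+\frac{\eta^2}{2}+\gamma\sqrt{2N}+\frac{\gamma^2}{2}\le-\frac1{32}.
\]
This proves monotonicity. Moreover, each nonterminal iteration lowers some objective by at least $1/32$, so there are at most $32SN$ of them.

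Call a nonterminal iteration \emph{frozen} if $A^k\ne\emptyset$ and $\|g^k\|\le1/2$. Every other nonterminal iteration lowers all objectives by at least $\gamma/4$, so there are at most $256N^{3/2}$ of those. After a frozen iteration the settled tasks keep their estimates. Thus $A^{k+1}\supseteq A^k$ and $\|g^{k+1}\|\le\|g^k\|$, and the next iteration is frozen or terminal. A task that is unsettled in the last frozen iteration is therefore unsettled in all of them, which bounds their number by $32N$.

In total there are at most $\min\{32SN,288N^{3/2}\}<k_*$ nonterminal iterations. At termination, both terms of $\cR$ are at most $(5/8)^2$.
\end{proof}

\begin{lemma}\label{lem:estimate}
Under Assumption~\ref{ass}, we have $\mathbb{P}(\mathcal{E})\ge1-1/(10k_*^2)$.
\end{lemma}

\begin{proof}
We may assume $\sigma>0$. Fix $s$ and a period of $P$ iterations, and condition on the history before it. By Chebyshev's inequality, each of the $\Gamma$ averages is within $1/48$ of the gradient with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-\Gamma/8}$. In that case the selected ball has radius at most $2/48$ and contains one such average, so the restart error is at most $1/16$.

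The error added during the period is a martingale with at most $PKMB_1$ increments. Each has norm at most $1/(KMB_1)$, by (A1) and because $(u,v_s)$ moves by at most $1/2$ per iteration. By \cite[Theorem 3.5]{Pinelis1994}, a Hilbert space martingale that starts at zero and has increments bounded by $c_1,c_2,\dots$ ever reaches norm $r$ with probability at most $2\exp(-r^2/(2\sum_jc_j^2))$. For $r=1/16$ this is at most $2e^{-\Gamma}$. A union bound gives $\mathbb{P}(\mathcal{E}^c)\le3Sk_*e^{-\Gamma/8}\le1/(10k_*^2)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass} holds and $N\ge1$. Then Algorithm~\ref{alg} achieves $\E[\cR(\hat x)]\le\epsilon$ within
\[
T\lesssim\log(2SN)\Big(\min\{S,\sqrt N\}\,T_0+\frac{\sigma^2}{KM\epsilon}\Big)
\]
rounds. If $\sigma=0$, the logarithm can be omitted.
\end{theorem}

\begin{proof}
On every run, $\|\nabla f_s(\hat x)\|\le\sqrt{2N}+k_*/2\le k_*$, so $\cR(\hat x)\le2k_*^2$. Lemmas~\ref{lem:descent} and~\ref{lem:estimate} give $\E[\cR(\hat x)]\le25/32+1/5<1$. If $\sigma=0$, at most $k_*$ rounds are used. Otherwise their number is at most
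\[
\Big(1+\frac{k_*}{P}\Big)\Gamma B_0+k_*B_1\lesssim\Gamma\Big(k_*+\frac{k_*\sigma}{KM}+\frac{\sigma^2}{KM}\Big),
\]
which is the stated bound in normalized units.
\end{proof}

\section{Lower bounds}

We now show that no federated algorithm is substantially faster. Section~\ref{ss:construction} defines the hard problems, Section~\ref{ss:properties} establishes their properties, and Sections~\ref{ss:main} and~\ref{ss:fixed} derive the lower bounds.

\subsection{Construction of the hard problems}\label{ss:construction}

\noindent\textbf{1) Scalar functions.}
Fix a smooth nondecreasing $\vartheta$ with $\vartheta=0$ on $(-\infty,1]$ and $\vartheta=\pi/2$ on $[2,\infty)$. Put $\psi=\sin^2\vartheta$ and $\Psi(t)=\int_{-\infty}^t\psi$. Fix also a smooth nondecreasing $\kappa:\R\to[0,1]$ with $\kappa(t)=1/2+t/10$ on $[-4,4]$ and $\kappa'=0$ outside $[-6,6]$. Then
\begin{equation}\label{eq:slope}
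\kappa'(t)+\psi(-t)\ge\tfrac1{10}\qquad\text{for all }t\le4.
\end{equation}
For integers $n\ge0$, let $\alpha_n\equiv1$ if $n<16$, and $\alpha_n(t)=\psi(t/\sqrt n)$ otherwise. Each $\alpha_n$ is constant on $(-\infty,4]$ and equals $1$ on $[2\sqrt n,\infty)$. Its derivatives at $t$ vanish unless $t^2/4\le n\le t^2$. With $C_1:=2\|\psi'\|_\infty$, it follows that
\begin{equation}\label{eq:alpha}
\sum_n\alpha_n'(t)\le C_1|t|,\qquad\sum_n\big(\alpha_n'(t)^2+|\alpha_n''(t)|\big)\lesssim1 .
\end{equation}

\noindent\textbf{2) Keys and links.}
The parameters are integers $1\le m\le S$ and $\ell\ge4$, and a real number $\nu\in[1,\ell]$. Put
\[
\Lambda=\nu\ell,\qquad H=(m+1)\ell-1,\qquad\iota(h)=\lfloor h/\ell\rfloor .
\]
The encoder carries real coordinates $y_1,\dots,y_m$, called \emph{keys}. Decoder $s\le m$ carries real coordinates $z_{s,h}$ for $s\ell<h\le H$, called \emph{links}. We use the convention $z_{s,s\ell}:=y_s$. Define
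\begin{gather*}
\pi_j(\tau)=\psi\Big(\frac{y_j}{2\sqrt{1+\tau-j}}\Big)\quad(\tau\ge j),\qquad
q(\tau)=\prod_{1\le j\le\tau}\big(1-\pi_j(\tau)\big),\qquad
Q(y)=\int_1^mq(\tau)\,d\tau,\\
\phi_0=\frac\Lambda m\Big(Q(y)+1-\kappa(y_1)+\sum_{j=1}^m\Psi(-y_j)\Big),\\
W_s=\nu\sum_{h=s\ell+1}^H\Big(\alpha_{\iota(h)-s}(y_s)\big[2-\psi(z_{s,h-1})\kappa(z_{s,h})-\psi(z_{s,h})\kappa(y_{\iota(h)})\big]+\Psi(-z_{s,h})\Big),
\end{gather*}
and let $\phi_s=\phi_0+W_s$ for $s\in[S]$. For $s>m$ the sum is empty, and decoder $s$ is a dummy variable.

Informally, key $j$ covers an interval of length about $y_j^2$ to the right of $j$, and $Q$ is the length left uncovered. The common term $\phi_0$ rewards large keys. However, raising $y_s$ switches on about $y_s^2$ groups of $\ell$ links in decoder $s$, and these must be discovered in order. Once discovered, they let task $s$ profit from later keys. Covering the whole interval with early keys switches on a chain that runs up to $H$.

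\medskip
\noindent\textbf{3) Embedding.}
Let $\varrho(t)=t-\Psi(t-1)$. For $R\ge1$ and $w\in\R^d$, put
\[
\rho_R(w)=R\,\varrho\Big(\frac{\|w\|}{R}\Big)\frac{w}{\|w\|},\qquad r_R(w)=R\,\Psi\Big(\frac{\|w\|}{R}\Big),
\]
with $\rho_R(0)=0$. The map $\rho_R$ is the identity for $\|w\|\le2R$ and has norm at most $3R$. The penalty $r_R$ vanishes for $\|w\|\le R$ and has radial slope $1$ for $\|w\|\ge2R$. Both are $1$-Lipschitz, and their second derivatives are $\lesssim1/R$, uniformly in $d$.

Choose an absolute constant $R_0\ge8$, and a number $R_1\ge8\sqrt m$ depending only on $m,\ell,\nu$, such that for all $s$, all links and all keys,
\begin{equation}\label{eq:radii}
-z_{s,h}\,\partial_{z_{s,h}}\phi_s\le\nu R_0,\qquad
-y_j\,\partial_{y_j}\phi_s\le\Lambda R_1,\qquad
|\partial_{y_j}\phi_s|\le\Lambda R_1 .
\end{equation}
To see that this is possible, let $t$ be a coordinate. The term $\Psi(-t)$ has bounded slope and makes a nonpositive contribution to $-t\partial_t\phi_s$. The derivative of the other terms is bounded and vanishes for large $|t|$. For a link, it is $\lesssim\nu$ in absolute value and vanishes for $|t|\ge6$.

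Take vectors $a_h\in\R^d$ for $\ell<h\le H$ and $b_j\in\R^d$ for $j\in[m]$. We call them \emph{admissible} if all their norms lie in $[1/2,2]$. Let $u=(u_j)_{j\in[m]}$ and $v_s=(v_{s,h})_{s\ell<h\le H}$ consist of blocks in $\R^d$, and set
\begin{gather*}
y_j=\big\langle b_j,\rho_{R_1}(u_j/\sqrt\Lambda)\big\rangle,\qquad z_{s,h}=\big\langle a_h,\rho_{R_0}(v_{s,h}/\nu)\big\rangle,\\
f_s(x)=\phi_s(y,z)+\Lambda\sum_{j=1}^mr_{R_1}(u_j/\sqrt\Lambda)+\nu\sum_{h=s\ell+1}^Hr_{R_0}(v_{s,h}/\nu).
\end{gather*}

\noindent\textbf{4) Samples and clients.}
A sample is a family $\xi=(\xi_h)_{\ell<h\le H}$ of vectors in $\R^d$. With $\omega_{s,h}:=\psi(z_{s,h-1})\prod_{h'=h}^H(1-\psi(z_{s,h'}))$, define
\begin{equation}\label{eq:F}
F_s(x;\xi)=f_s(x)-\frac\nu{10}\sum_{h=s\ell+1}^H\omega_{s,h}\,\alpha_{\iota(h)-s}(y_s)\big\langle\xi_h,\rho_{R_0}(v_{s,h}/\nu)\big\rangle .
\end{equation}
We use two choices of client distributions.
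\begin{enumerate}
\item[(I)] \emph{Identical noisy clients.} Here $\xi_h=\tilde\xi_h\mathbf{1}\{\|\tilde\xi_h\|\le2\nu\}$, where the $\tilde\xi_h\sim\mathcal{N}(0,\nu^2I/d)$ are independent.
\item[(II)] \emph{Heterogeneous noiseless clients}, with $M\ge2$ and $\nu=1$. Let $M_h$ be the number of $i\in[M]$ with $i\equiv h\pmod2$. These clients have $\xi_h=-a_h$, and the others have $\xi_h=\frac{M_h}{M-M_h}a_h$.
\end{enumerate}
In both cases the client average of $\E[\xi_h]$ is zero, so the objectives in \eqref{eq:problem} are the functions $f_s$ above. For admissible vectors we always have $\|\xi_h\|\le4\nu$.

\subsection{Properties of the construction}\label{ss:properties}

The first lemma controls products of many switches. Dots denote derivatives in a real parameter.

\begin{lemma}\label{lem:switch}
Let $t_1,\dots,t_n$ be twice differentiable functions with $|\dot t_j|\le\delta_j$ and $|\ddot t_j|\le\delta_j^2$. Let $\mathsf{p}$ be the probability vector on $\{0,1\}^n$ of independent bits with means $\psi(t_j)$. Then $\|\dot{\mathsf{p}}\|_1\lesssim\|\delta\|$ and $\|\ddot{\mathsf{p}}\|_1\lesssim\|\delta\|^2$.
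\end{lemma}

\begin{proof}
Put $\theta_j=\vartheta(t_j)$. Then $\mathsf{p}$ is the entrywise square of the unit vector $X=\bigotimes_j(\cos\theta_j,\sin\theta_j)$. Let $X_j$ and $X_{jk}$ be obtained by rotating the indicated factors through a right angle. The vectors $X$, $X_j$ and $X_{jk}$ with $j<k$ are orthonormal, and
\[
\dot X=\sum_j\dot\theta_jX_j,\qquad
\ddot X=\sum_j\ddot\theta_jX_j-\sum_j\dot\theta_j^2X+2\sum_{j<k}\dot\theta_j\dot\theta_kX_{jk}.
\]
Thus $\|\dot X\|\lesssim\|\delta\|$ and $\|\ddot X\|\lesssim\|\delta\|^2$. By the Cauchy--Schwarz inequality, $\|\dot{\mathsf{p}}\|_1\le2\|\dot X\|$ and $\|\ddot{\mathsf{p}}\|_1\le2\|\dot X\|^2+2\|\ddot X\|$.
\end{proof}

\begin{lemma}\label{lem:regular}
There is an absolute constant $C_2$ such that, for admissible vectors and under {\rm(I)} or {\rm(II)}, every $F_s(\cdot;\xi)$ is $C_2$-smooth, and
\[
\|\nabla F_s(x;\xi)-\nabla f_s(x)\|\le C_2\nu\quad\text{for all }x,\qquad f_s(0)-\inf f_s\le C_2\Lambda .
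\]
\end{lemma}

\begin{proof}
We have $f_s\ge0$. At the origin, $\phi_0\le\Lambda$ and at most $16\ell$ summands of $W_s$ are nonzero. Hence $f_s(0)\le33\Lambda$.

Next, differentiate $\phi_s$ along a line in $(y,z)$. Since $q(\tau)$ is the probability that certain independent bits all vanish, Lemma~\ref{lem:switch} gives $|\ddot Q|\lesssim m\|\dot y\|^2$. With $n=\iota(h)-s$, the second derivative of summand $h$ of $W_s/\nu$ is bounded in absolute value by a constant times
\[
\big(\alpha_n'(y_s)^2+|\alpha_n''(y_s)|\big)\dot y_s^2+\dot z_{s,h-1}^2+\dot z_{s,h}^2+\dot y_{\iota(h)}^2 .
\]
Each value of $\iota(h)$ occurs at most $\ell$ times, so \eqref{eq:alpha} yields
\begin{equation}\label{eq:hess}
|\ddot\phi_s|\lesssim\Lambda\|\dot y\|^2+\nu\sum_{h>s\ell}\dot z_{s,h}^2 .
\end{equation}
Now move $x$ along a line at unit speed. The keys and links satisfy
\begin{equation}\label{eq:speeds}
|\dot y_j|\lesssim\frac{\|\dot u_j\|}{\sqrt\Lambda},\qquad
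|\ddot y_j|\lesssim\frac{\|\dot u_j\|^2}{\Lambda R_1},\qquad
|\dot z_{s,h}|\lesssim\frac{\|\dot v_{s,h}\|}{\nu},\qquad
|\ddot z_{s,h}|\lesssim\frac{\|\dot v_{s,h}\|^2}{\nu^2}.
\end{equation}
We combine these bounds with \eqref{eq:hess}, $|\partial_{y_j}\phi_s|\le\Lambda R_1$ and $|\partial_{z_{s,h}}\phi_s|\lesssim\nu$ in the chain rule. The penalties have bounded block-diagonal Hessians, so $|\ddot f_s|\lesssim1$.

It remains to bound the sum in \eqref{eq:F}. For independent bits with means $\psi(z_{s,h'})$, $s\ell\le h'\le H$, the number $\omega_{s,h}$ is the probability that the last nonzero bit has index $h-1$. These events are disjoint. Since $\sqrt\Lambda\ge\nu$, Lemma~\ref{lem:switch} and \eqref{eq:speeds} give
\[
\sum_h\omega_{s,h}\le1,\qquad\sum_h|\dot\omega_{s,h}|\lesssim\nu^{-1},\qquad\sum_h|\ddot\omega_{s,h}|\lesssim\nu^{-2}.
\]
The coefficient $c_h=\alpha_{\iota(h)-s}(y_s)\langle\xi_h,\rho_{R_0}(v_{s,h}/\nu)\rangle$ satisfies $|c_h|\lesssim\nu$, $|\dot c_h|\lesssim1$ and $|\ddot c_h|\lesssim\nu^{-1}$. Therefore the first and second derivatives of $\nu\sum_h\omega_{s,h}c_h$ have absolute values $\lesssim\nu$ and $\lesssim1$, respectively.
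\end{proof}

The next lemma is the central step. Until some decoder reaches the last link, either a decoder can be improved or all objectives have a common descent direction in the keys.

\begin{lemma}\label{lem:cover}
Suppose that $z_{s,H}<2$ for all $s\in[m]$. Then at least one of the following holds.
\begin{enumerate}
\item[\rm(a)] Some link satisfies $z_{s,h}<2$ and $\partial_{z_{s,h}}\phi_s\le-\nu/10$.
\item[\rm(b)] We have $\max_jy_j\le2\sqrt m$, and there is $V\in[0,\infty)^m$ with $\|V\|^2\lesssim\log(2m)$ such that $\langle\nabla_y\phi_s,V\rangle\le-\Lambda/(10m)$ for all $s\in[S]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We repeatedly use the following observation. Apart from the dependence of the factors $\alpha_n(y_s)$ on $y_s$, every term of $\phi_s$ is nonincreasing in every coordinate. These factors have zero derivative when $y_s\le4$.

Assume that (a) fails. Then, for each $s\in[m]$ and each integer $n\ge1$,
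\begin{equation}\label{eq:on}
y_s\ge2\sqrt n\quad\Longrightarrow\quad z_{s,h}\ge2\ \text{ for every link with }\iota(h)\le s+n .
\end{equation}
Indeed, the first link violating the conclusion would have $\psi(z_{s,h-1})=\alpha_{\iota(h)-s}(y_s)=1$, and would satisfy (a) by \eqref{eq:slope}. Taking $n=1+m-s$ and using $z_{s,H}<2$, we obtain
\begin{equation}\label{eq:short}
y_s<2\sqrt{1+m-s}\qquad\text{for all }s\in[m].
\end{equation}
This proves the first assertion of (b). If $y_1\le4$, then the first coordinate vector serves as $V$, by \eqref{eq:slope}. If some $y_j<-4$, then the $j$-th coordinate vector does. We may therefore assume that $y_1>4$ and that $y_j\ge-4$ for all $j$.

\emph{Choice of the direction.}
We have $q(1)=0$, and $q(m)=1$ by \eqref{eq:short}. Let $J\in[m-1]$ be the largest integer with $q(J)\le1/2$. Since $q(J+1)>1/2$, we have $y_{J+1}<4$, and hence $\kappa'(y_{J+1})=1/10$. Put
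\[
I=\big\{j\le J:\ y_j>2\sqrt{1+J-j}\big\},\qquad
V_j=\begin{cases}8/y_j,&j\in I,\\160C_1,&j=J+1,\\0,&\text{otherwise}.\end{cases}
\]
Then $\|V\|^2\le16\sum_{n=1}^mn^{-1}+(160C_1)^2\lesssim\log(2m)$. Write $\partial_V$ for the derivative in $y$ along $V$.

\emph{The common term decreases.}
For $\tau\in[J,m]$, we have $\pi_j(\tau)=0$ whenever $j\le J$ and $j\notin I$. Thus $q=q_1q_2$ on this interval, where
\[
q_1(\tau)=\prod_{j\in I}(1-\pi_j(\tau)),\qquad q_2(\tau)=\prod_{J<j\le\tau}(1-\pi_j(\tau)).
\]
If $\tau<J+1$, then $q_2(\tau)=1$. Otherwise $q_2(\tau)\ge q(\tau)\ge q(\lfloor\tau\rfloor)>1/2$, because each $\pi_j$ is nonincreasing in $\tau$. For $j\in I$,
\[
-\partial_\tau\pi_j=\frac{y_j}{2(1+\tau-j)}\,\partial_{y_j}\pi_j\le\frac8{y_j}\,\partial_{y_j}\pi_j ,
\]
since $\partial_{y_j}\pi_j$ vanishes unless $y_j^2\le16(1+\tau-j)$. It follows that $\partial_Vq_1\le-\partial_\tau q_1\le0$. We also have $\partial_Vq_2\le0$ on $[J,m]$ and $\partial_Vq\le0$ on $[1,J]$. Consequently,
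\[
\partial_VQ\le-\frac12\int_J^m\partial_\tau q_1\,d\tau=-\frac{1-q(J)}2\le-\frac14,
\]
which gives $\partial_V\phi_0\le-\Lambda/(4m)$.

\emph{No task-specific term increases.}
For $s>m$ we have $W_s=0$. For $s\in[m]\setminus I$, either $V_s=0$ or $y_s<4$, so $\partial_VW_s\le0$. Let $s\in I$. The brackets in $W_s$ are at most $2$, so by \eqref{eq:alpha} the factors $\alpha_n(y_s)$ contribute at most
\[
2\nu\ell\cdot C_1y_s\cdot\frac{8}{y_s}=16C_1\Lambda
\]
to $\partial_VW_s$. Now apply \eqref{eq:on} with $n=J+1-s$. Each of the $\ell$ summands with $\iota(h)=J+1$ has $\alpha_n(y_s)=\psi(z_{s,h})=1$. Through $\kappa(y_{J+1})$, these summands contribute $-\nu\ell V_{J+1}/10=-16C_1\Lambda$. All other contributions are nonpositive. Hence $\partial_VW_s\le0$, and (b) follows.
\end{proof}

\begin{lemma}\label{lem:residual}
There is an absolute constant $c_2>0$ with the following property. If the vectors are admissible, $m^2\log(2m)\le\Lambda$, and $z_{s,H}<2$ for all $s\in[m]$, then $\cR(x)\ge c_2^2$.
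\end{lemma}

\begin{proof}
Consider a scaled block $w$, equal to $v_{s,h}/\nu$ or $u_j/\sqrt\Lambda$. Denote its vector by $a$, its radius by $R$, the weight of its penalty by $\chi\in\{\nu,\Lambda\}$, and its coordinate by $t=\langle a,\rho_R(w)\rangle$. Let $\hat w=w/\|w\|$.

Suppose first that $\|w\|>2R$ for some block. Along $-\hat w$, the penalty $r_R$ decreases at rate $1$, and $t$ changes at rate $-\theta t/(2R)$ for some $\theta\in[0,1]$. By \eqref{eq:radii}, each objective containing this block decreases at rate at least $\chi/2$. For a decoder block, this gives $\|\nabla_{v_s}f_s\|\ge1/2$. An encoder block occurs in all objectives, so in that case every convex combination of the encoder gradients has norm at least $\sqrt\Lambda/2$.

Suppose now that $\|w\|\le2R$ for all blocks, so that $t=\langle a,w\rangle$ and $\nabla_wt=a$. For a block with $t\le R/4$, put $e=a$ if $\|w\|\le R$, and $e=a-\max\{\langle a,\hat w\rangle,0\}\hat w$ otherwise. Then
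\[
\langle a,e\rangle=\|e\|^2\ge\tfrac14-\tfrac1{16},\qquad\langle\nabla r_R(w),e\rangle\le0 .
\]
The direction $e/\|e\|^2$ thus has norm at most $3$, raises $t$ at unit rate, and does not raise the penalty. In case (a) of Lemma~\ref{lem:cover}, it gives $\|\nabla_{v_s}f_s\|\ge1/30$. In case (b), we combine these directions with the weights $V_j\ge0$. The result is a direction in $u$ of norm at most $3\sqrt\Lambda\|V\|$, along which every $f_s$ has derivative at most $-\Lambda/(10m)$. Therefore $\cR(x)\ge\Lambda/(30m\|V\|)^2\gtrsim1$.
\end{proof}

It remains to show that the last link cannot be reached quickly.

\begin{lemma}\label{lem:info}
Let $n_0=\lfloor\nu^2/(12R_0)^2\rfloor$. Consider either {\rm(I)} with $n_0\ge1$ and $KMT\le n_0(m\ell-1)$, or {\rm(II)} with $T\le m\ell-2$. For every federated algorithm with $T$ rounds, there are a dimension $d$ and admissible vectors such that, with probability at least $1/2$, the output satisfies $|z_{s,H}|<1$ for all $s\in[m]$.
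\end{lemma}

\begin{proof}
Give \emph{level} $h$ to $a_h$, $\xi_h$ and the links $z_{s,h}$, and level $j\ell$ to $b_j$ and $y_j$. This agrees with the convention $z_{s,s\ell}=y_s$. For $\ell<h\le H$, call $x$ \emph{$h$-quiet} if all its keys and links of level at least $h$ lie in $(-1,1)$. Let $F_s^{[h]}$ be obtained from the formula for $F_s$ by replacing $\xi_h$ with $a_h+\xi_h$, and every other vector of level at least $h$, including the original occurrences of $a_h$, with zero.

We claim that $F_s=F_s^{[h]}$ on the open set of $h$-quiet points. Let $t$ be a coordinate of level at least $h$ at such a point. Then $\psi(t)=\Psi(-t)=0$ and $\alpha_n(t)=\alpha_n(0)$, and any factor of $q$ involving $t$ equals $1$. Every occurrence of $\kappa(t)$ is multiplied by a vanishing switch, except for $\kappa(z_{s,h})=\kappa(0)+z_{s,h}/10$. Finally, $\omega_{s,h}=\psi(z_{s,h-1})$, and $\omega_{s,h'}=0$ for $h'>h$. So the vectors of level at least $h$ enter only through the term
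\[
-\frac\nu{10}\,\alpha_{\iota(h)-s}(y_s)\,\psi(z_{s,h-1})\big\langle a_h+\xi_h,\rho_{R_0}(v_{s,h}/\nu)\big\rangle,
\]
which is present when $s\ell<h$. This proves the claim.

Next, assign a level to each local step. Under (I), list the steps round by round, and client by client within a round. The $n$-th step gets level $\ell+\lceil n/n_0\rceil$, so at most $n_0$ steps share a level. Under (II), the steps of client $i$ in round $k\in[T]$ get the level $h\in\{\ell+k,\ell+k+1\}$ with $h\equiv i\pmod2$, so that $a_h+\xi_h=0$ in these steps. The output gets level $H$. In both cases all levels lie in $(\ell,H]$, and a step can depend only on steps of the same or a lower level.

Draw all $a_h$ and $b_j$ independently from $\mathcal{N}(0,I/d)$. Consider the \emph{ideal run}, in which each step of level $h$ is answered with the functions $F_s^{[h]}$, and in which the noise in (I) is not truncated. Let $\mathcal{F}_h$ be generated by the seed, by all hidden vectors and noise vectors of level below $h$, and by the sums $a_h+\xi_h$ from the steps of level $h$. In the ideal run, every point chosen at a level at most $h$ is $\mathcal{F}_h$-measurable.

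A key vector of level $h$ is independent of $\mathcal{F}_h$. The conditional law of $a_h$ is $\mathcal{N}(\bar a_h,(1-\beta_h)I/d)$, where $\bar a_h\sim\mathcal{N}(0,\beta_hI/d)$. Here $\beta_h=0$ under (II), and $\beta_h\le n_0/(n_0+\nu^2)\le(12R_0)^{-2}$ under (I). Hence $\|\bar a_h\|\le1/(6R_0)$ with probability tending to $1$ as $d\to\infty$. On this event, each coordinate of level $h$ of an $\mathcal{F}_h$-measurable point is conditionally Gaussian, with mean in $[-1/2,1/2]$ and variance at most $9\max\{R_0,R_1\}^2/d$.

The numbers of points, coordinates and samples do not depend on $d$. By a union bound, the following therefore hold together with probability tending to $1$: the vectors are admissible, no noise vector needs truncation, and every point chosen at a level $h$ in the ideal run is $h$-quiet. On this event, the claim and induction over the steps show that the actual run coincides with the ideal run. Its output is then $H$-quiet. Taking $d$ large and averaging over the vectors completes the proof.
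\end{proof}

\subsection{Optimal communication complexity}\label{ss:main}

We can now prove the main result.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds. Let $S,K\ge1$, $M\ge2$, $0\le\sigma^2\le L\Delta$ and $N=L\Delta/\epsilon\ge C$. For every federated algorithm with
\[
T\le c\,\min\Big\{S,\sqrt{\frac{N}{\log N}}\Big\}\Big(\frac{L\Delta}{\epsilon}+\frac{L\Delta\sigma}{KM\epsilon^{3/2}}\Big)
\]
rounds, there is a problem satisfying Assumption~\ref{ass} on which $\mathbb{P}(\cR(\hat x)\ge4\epsilon)\ge1/2$. In particular, $\E[\cR(\hat x)]>\epsilon$.
\end{theorem}

\begin{proof}
Put $G=2\sqrt\epsilon/c_2$, and use the rescaled sample functions
\[
x\mapsto\frac{C_2G^2}{L}\,F_s\Big(\frac{Lx}{C_2G};\xi\Big).
\]
The rescaling multiplies gradients by $G$. By Lemma~\ref{lem:regular}, condition (A1) holds. Define
\[
\bar N=\frac{L\Delta}{(C_2G)^2}\asymp N,\qquad\bar\sigma=\frac{\sigma}{C_2G}\asymp\frac{\sigma}{\sqrt\epsilon},
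\]
and note that $\bar\sigma^2\le\bar N$. Condition (A3) holds if $\Lambda\le\bar N$. Condition (A2) always holds under (II), and it holds under (I) if $\nu\le\bar\sigma$.

If $\bar\sigma\ge24R_0KM$, use (I) with $\nu=\bar\sigma/2$. Otherwise use (II) with $\nu=1$. In both cases let $\ell=\lfloor\bar N/\nu\rfloor$. For $C$ large enough, we have $\ell\ge\max\{4,\nu\}$ and $\bar N/2\le\Lambda\le\bar N$. Let $m$ be the largest integer with $m\le S$ and $m^2\log(2m)\le\Lambda$. Then $m\asymp\min\{S,\sqrt{N/\log N}\}$.

In the first case $n_0\ge1$, and Lemma~\ref{lem:info} applies for all $T$ up to
\[
\frac{n_0(m\ell-1)}{KM}\asymp\frac{m\nu\Lambda}{KM}\asymp mT_0 .
\]
In the second case $T_0\asymp N$, and it applies for all $T$ up to $m\ell-2\asymp mT_0$. For small $c$, Lemmas~\ref{lem:residual} and~\ref{lem:info} therefore give $\cR(\hat x)\ge G^2c_2^2=4\epsilon$ with probability at least $1/2$.
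\end{proof}

\begin{remark}\label{rem:scope}
The analysis in \cite{Zhao2026} also assumes that the mean squared client gradient is at most $D^2$ along the iterates. Our rescaled problems satisfy $\|\nabla f_{s,i}-\nabla f_s\|\lesssim\sqrt\epsilon$ and $\|\nabla f_s\|^2\le2L(f_s-\inf f_s)$. That assumption thus holds with $D^2\lesssim L\Delta$ for any method whose expected losses stay within $\mathcal{O}(\Delta)$ of their initial values. Under (I), the proof of Lemma~\ref{lem:info} allows communication after every local step, so the stochastic term also limits centralized methods with $KMT$ samples. If $\sigma^2>L\Delta$, the theorem still applies with $\sqrt{L\Delta}$ in place of $\sigma$.
\end{remark}

\begin{corollary}\label{cor}
Under the conditions of Theorem~\ref{thm:lower}, let $T^*$ be the least number of rounds in which a federated algorithm can guarantee $\E[\cR(\hat x)]\le\epsilon$. Then
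\[
\min\big\{S,\sqrt{N/\log N}\big\}\,T_0\ \lesssim\ T^*\ \lesssim\ \log(2SN)\min\big\{S,\sqrt N\big\}\,T_0 .
\]
If $\sigma=0$ and $S\le\sqrt{N/\log N}$, then $T^*\asymp SL\Delta/\epsilon$. If $S\ge\sqrt N$, then, up to factors logarithmic in $S$ and $N$, the complexity $T^*$ equals
\[
\Big(\frac{L\Delta}{\epsilon}\Big)^{3/2}+\frac{(L\Delta)^{3/2}\sigma}{KM\epsilon^2}.
\]
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}, noting that $\sigma^2/(KM\epsilon)\le N\le T_0$.
\end{proof}

\begin{remark}
Solving for $\epsilon$ shows that the optimal rate for $\cR$ is, up to logarithms,
\[
\min\bigg\{\Big(\frac{SL\Delta\sigma}{KMT}\Big)^{2/3}+\frac{SL\Delta}{T},\ \ (L\Delta)^{3/4}\Big(\frac{\sigma}{KMT}\Big)^{1/2}+\frac{L\Delta}{T^{2/3}}\bigg\}.
\]
For fixed $S$, the exponent $2/3$ of \cite[Theorem 4.1]{Zhao2026} can therefore be kept when $\cG$ is replaced by $\cR$. It cannot be improved, and the factors $S^{2/3}$ and $S$ are necessary. A bound with only logarithmic dependence on $S$ cannot have an exponent above $1/2$ when $\sigma>0$. No such obstruction exists for $\cG$, since $\cG\le\|\nabla f_1\|^2$.
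\end{remark}

\subsection{The cost of fixed weights}\label{ss:fixed}

One might instead make a fixed weighted sum stationary and then finish training the decoders. A simpler version of the construction shows that this is polynomially slower in the worst case.

\begin{theorem}\label{thm:fixed}
Fix $\lambda\in\cC$, and let $\lambda_{\min}=\min_s\lambda_s$. After adjusting the absolute constants, Theorem~\ref{thm:lower} holds with $\cR_\lambda$ in place of $\cR$ for all
\[
T\le c\,\min\{1/\lambda_{\min},\,N\}\,T_0,
\]
where $1/0=\infty$. In particular, it holds for all $T\le c\min\{S,N\}T_0$.
\end{theorem}

\begin{proof}
Relabel the tasks so that $\lambda_1=\lambda_{\min}$, and let $1\le\mu\le\min\{1/\lambda_1,\sqrt\Lambda\}$. Take $m=1$ in Section~\ref{ss:construction}, with the two changes
\[
\alpha_0:=\psi,\qquad\phi_0:=\frac{20C_1\Lambda}{\mu}\big(1-\kappa(y_1)+\Psi(-y_1)\big).
\]
The radii can be chosen as before. Since $\mu\ge1$, the smoothness and noise estimates of Lemma~\ref{lem:regular} remain valid. Now $W_1$ vanishes at the origin, so the gap improves to $C_2\Lambda/\mu$ after enlarging $C_2$. Both changes involve only $y_1$, which has level $\ell$, so Lemma~\ref{lem:info} is unaffected.

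Suppose that $z_{1,H}<2$. If $y_1\ge2$, then the first link below $2$ satisfies alternative (a) of Lemma~\ref{lem:cover}. If $y_1<2$, then \eqref{eq:slope} and $\partial_{y_1}W_1\le C_1\Lambda$ give
\[
\sum_s\lambda_s\partial_{y_1}\phi_s\le-\frac{2C_1\Lambda}{\mu}+\lambda_1C_1\Lambda\le-\frac{C_1\Lambda}{\mu}\le-C_1\sqrt\Lambda .
\]
In either case, the directions constructed in Lemma~\ref{lem:residual} show that $\cR_\lambda(x)\ge c_2^2$ for an absolute constant $c_2>0$.

Rescale and choose $\nu$ and the client distributions as in the proof of Theorem~\ref{thm:lower}. Take $\mu=\min\{1/\lambda_1,\bar N/2\}$ and $\ell=\lfloor\mu\bar N/\nu\rfloor$. Then $\mu^2\le\mu\bar N/2\le\Lambda\le\mu\bar N$, so the requirement on $\mu$ and condition (A3) both hold. Lemma~\ref{lem:info} now applies for all $T$ up to a constant multiple of $\mu T_0$.
\end{proof}

\begin{remark}
For $\sigma>0$ and $S=\lceil N\rceil$, every fixed weighting needs $\Omega(\epsilon^{-5/2})$ rounds, whereas Algorithm~\ref{alg} needs $\mathcal{O}(\epsilon^{-2}\log(1/\epsilon))$. With exact gradients, the orders are $\epsilon^{-2}$ and $\epsilon^{-3/2}$. The case $\lambda=(1,0,\dots,0)$ covers the strategy of training one task, freezing the encoder, and fitting the other decoders. This strategy already pays the full factor $N$ when $S=2$.
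\end{remark}

\section{Conclusion}

This paper determined how far the guarantees of variance-reduced FMOO can be strengthened when every task-specific decoder must be stationary. Up to logarithms, the single-objective communication complexity is multiplied by $\min\{S,\sqrt{L\Delta/\epsilon}\}$, and fixed task weights can cost polynomially more. Three questions remain open here: the exact logarithmic factors, the sharp dependence on $\sigma$ when $\sigma^2>L\Delta$, and the complexity when each loss is convex in its decoder. Our hard problems are high-dimensional and nonconvex in the decoders, so they do not cover the last case.

\end{document}
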